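# The Uniqueness of Contraction: Truncation Rules for Policy Optimization in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Policy Optimization (PO) in linear MDPs uses truncation to keep its Q-estimates bounded. Cassel and Rosenberg (2024) truncate by contracting the features, and obtain $\sqrt K$ regret over $K$ episodes against an adaptive adversary. We ask which other truncations would have worked, and show that there are essentially none. A fixed truncation rule can be rate-optimal only if it is affine in the least-squares prediction on $[0,\infty)$, which makes it a contraction there. Every other rule suffers regret $K^{2/3-o(1)}$, even after tuning the learning rate and the bonus. For standard value clipping, the best exponent is exactly $3/4$. Rules designed for one horizon may also be polynomials, and degree $p$ then costs $d^{p/2\pm O(1)}\sqrt K$ in dimension $d$.

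## 1 Introduction

Optimistic PO alternates a least-squares evaluation of the current policy with an exponential-weights update (Cai et al., 2020; Shani et al., 2020). In a linear MDP (Jin et al., 2020), the estimates are usually clipped so that they do not grow along the horizon. Sherman et al. (2024) observed that sums of clipped estimates form too large a class for the usual covering argument, and replaced clipping by a warm-up phase. The CFPO algorithm of Cassel and Rosenberg (2024) dispenses with the warm-up by shrinking each feature according to its uncertainty.

Contraction was designed to make a proof go through, so one might expect many other bounded functions of the estimate to do equally well. This paper asks: *which ways of truncating the estimate preserve the $\sqrt K$ rate?*

We allow the Q-estimate to be any regular, optimistic and bounded function $f(u,b)$ of the prediction $u$ and the bonus $b$. In the adversarial full-information setting of CFPO, we prove three results.

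1. **Uniqueness.** Every fixed rate-optimal rule has the form $\varrho(b)u-c(b)$ on $u\ge0$. All other rules have regret $K^{2/3-o(1)}$ or worse.
2. **The price of degree.** For a fixed horizon, a rule of degree $p$ in $u$ has regret $d^{p/2\pm O(1)}\sqrt K$.
3. **The exact rate of clipping.** Every rule can be tuned to achieve $K^{3/4}$ regret, up to factors polynomial in the dimension, horizon and logarithms. Clipping does no better, even with horizon 3 and dimension $O(\log K)$.

### 1.1 Related work

**Policy optimization in linear MDPs.** Zhong and Zhang (2023) prove $\widetilde O(d^{3/4}H^2K^{3/4})$ regret for a clipped algorithm that updates in batches. They note that their argument is vacuous when the policy is updated in every episode. Our upper bound covers that case, with worse polynomial factors. The obstacle described by them and by Sherman et al. (2024) concerns a method of analysis. We know of no published regret lower bound that accounts for it, or any characterization of the truncations that avoid it.

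**Other estimators.** Efficient $\sqrt K$ regret is now known under bandit feedback as well (Kulkarni et al., 2026; Liu et al., 2026; Levy et al., 2026). Those algorithms are outside our template. Our lower bounds concern least-squares evaluation on all past data, not the minimax regret.

**Ideas from elsewhere.** Our dichotomy parallels the theorem of Leshno et al. (1993) that the universal activation functions are the non-polynomial ones. Our adversary overfits a reused sample, as in adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). We use the fact that exponential weights never has negative regret (Gofer and Mansour, 2016). The upper bound combines the analysis of CFPO with Maurey's sampling argument (Pisier, 1981) and Dudley's chaining.

## 2 Problem setup

**Linear MDP.** There are finite sets $\mathcal X,\mathcal A$, a horizon $H$, an initial state $x_1$, and known features $\phi(x,a)\in\mathbb R^d$. Transitions and losses satisfy
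$$P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x'),\qquad \ell_h^k(x,a)=\phi(x,a)^\top\theta_h^k\in[0,1],$$
where $\|\phi\|\le1$, $\|\theta_h^k\|\le\sqrt d$ and $\|\sum_x|\psi_h(x)|\|\le\sqrt d$.

**Interaction protocol and regret.** In episode $k\le K$, the adversary chooses $\theta^k$ knowing the previous episodes. The agent plays a Markov policy $\pi^k$ and observes its trajectory and $\theta^k$. Writing $V_h^{k,\pi}$ for the expected loss-to-go,
$$\mathrm{Regret}=\sum_kV_1^{k,\pi^k}(x_1)-\min_\pi\sum_kV_1^{k,\pi}(x_1).$$
Let $\mathfrak R$ be the supremum of $\mathbb E[\mathrm{Regret}]$ over all linear MDPs and adversaries with the given $d,H,|\mathcal A|,K$.

**Notation.** We assume $K\ge3$ and write $\phi_h^k=\phi(x_h^k,a_h^k)$ and $\sigma(z)=1/(1+e^{-z})$. Unless they carry an argument or a subscript, $c$ and $C$ are positive absolute constants that may change between lines.

## 3 The role of the truncation rule

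A rule turns a prediction $u$ and a bonus $b$ into an estimate of an unknown backup $v$, where one hopes that $|u-v|\le b$. Given $f:\mathbb R\times[0,\infty)\to\mathbb R$, call $v$ *feasible* if $|v|\le H$ and $v\ge\min\{0,\inf f\}$.

**Definition.** The function $f$ is a *truncation rule* with constant $L\ge1$ if, for some $\rho:[0,\infty)\to[0,1]$, it satisfies the following.

- **(T1) Optimism.** $f(u,b)\le\rho(b)v$ whenever $v$ is feasible and $|u-v|\le b$.
- **(T2) Boundedness.** $f(u,b)\ge\min\{v,0\}-1$ for the same $u,v,b$.
- **(T3) Consistency.** $|f(v,0)-v|\le|v|/K$ for feasible $v$.
- **(T4) Regularity.** $|f(u,b')-f(v,b)|\le|u-v|+L(1+|v|)|b'-b|$ for all arguments.

A rule is *fixed* if these hold for all $H$ and $K$ with the same $L$.

Clipping, $f=\max\{u-b,0\}$, is a fixed rule with $\rho\equiv1$ and $L=1$. CFPO uses $f=\rho(b)(u-b)$ with $\rho(b)=\sigma((1-4b)\log K)$, which is a rule with $L=3\log K$. Taking $\rho(b)=\max\{1-b,0\}$ instead gives a fixed contraction.

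Every rule has $f(0,b)\in[-1,0]$. Therefore, for all $u,b$ and feasible $v$,
$$-|u|-1\le f(u,b)\le|u|,\tag{1}$$
$$|f(u,b)-v|\le|u-v|+(1+|v|)(Lb+1/K).\tag{2}$$

Informally, the logits of the policy form a one-hidden-layer network with activation $f$ and total weight $\eta K$, where $\eta$ is the learning rate. The adversary supplies one neuron per episode. If $f$ is not a polynomial, the network can be trained to store about $(\eta K)^2$ bits of the agent's sampling noise. This biases the regression by about $\eta\sqrt K$ per episode. Balancing $\eta K^{3/2}$ against the optimization cost $1/\eta$ suggests the rate $K^{3/4}$.

## 4 Algorithm and main results

**Algorithm 1 (PO with rule $f$, learning rate $\eta$ and bonus scale $\beta$).** Let $\Lambda_h^k=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top$. In episode $k$:

1. If $k=1$, or $\det\Lambda_h^k\ge2\det\bar\Lambda_h$ for some $h$, start a new epoch. Set $\bar\Lambda_h=\Lambda_h^k$ for all $h$ and make $\pi^k$ uniform.
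2. Play $\pi^k$, observe $\theta^k$, and set $\hat V_{H+1}^k=0$.
3. For $h=H,\dots,1$, define
$$\begin{aligned}
w_h^k&=\theta_h^k+(\Lambda_h^k)^{-1}\textstyle\sum_{j<k}\phi_h^j\hat V_{h+1}^k(x_{h+1}^j),\\
\hat Q_h^k(x,a)&=f\big(\phi(x,a)^\top w_h^k,\ \beta\|\phi(x,a)\|_{\bar\Lambda_h^{-1}}\big),\\
\hat V_h^k(x)&=\textstyle\sum_a\pi_h^k(a\mid x)\hat Q_h^k(x,a),\\
\pi_h^{k+1}(a\mid x)&\propto\pi_h^k(a\mid x)\exp(-\eta\hat Q_h^k(x,a)).
\end{aligned}$$

This *epoch version* is CFPO with a general rule. The *plain version* has a single epoch and always uses $\bar\Lambda_h=\Lambda_h^k$. In both versions $\bar\Lambda_h\preceq\Lambda_h^k\preceq2\bar\Lambda_h$. Since $\det\Lambda_h^k\le K^d$, the number of epochs is $E\le3dH\log K$.

Call a fixed rule *rate-optimal* if one polynomial bound $\mathfrak R\le\mathrm{poly}(d,H,\log(|\mathcal A|K))\sqrt K$ is attainable for all problem sizes. The version, the rate $\eta>0$ and the scale $\beta\in[\sqrt{\log K},K^{2/5}]$ may depend on the size.

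**Theorem 1 (Uniqueness of contraction).** *If a fixed rule $f$ is rate-optimal, then*
$$f(u,b)=\varrho(b)u-c(b)\quad\text{for all }u,b\ge0,$$
*where $0\le\varrho(b)\le1$ and $\varrho(b)b\le c(b)\le1$. Conversely, a fixed rule that is affine in $u\in\mathbb R$ for every $b$ is rate-optimal.*

Thus the rule multiplies the feature by a coefficient of at most $\min\{1,1/b\}$, and subtracts at least the bonus of the contracted feature. Theorem 1 follows from two quantitative bounds.

**Theorem 2 (Lower bound).** *Let $f$ be a rule, $H\ge3$, $p\ge2$, and $m$ a power of two. Let $d\ge pm+40$ and $|\mathcal A|=2K^{C_1H^2}$, for a suitable absolute integer $C_1$. Take $b_0,u_0\ge0$ and $0<t\le1/p$ with $u_0+pt\le H-2$, and put*
$$\kappa=2^{-p}\Big|\sum_{i=0}^p(-1)^{p-i}\binom pi f(u_0+it,b_0)\Big|.$$
*Let $\omega=3/4$ if $f(0,\cdot)\equiv0$, and $\omega=2/3$ otherwise. Then for both versions, every $\eta>0$ and every $\beta\in[\max\{1,2b_0\},K^{2/5}]$,*
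$$\mathfrak R\ge\frac{\kappa\,\min\{m^{p/2}\sqrt K,\ K^\omega\}}{(CLHd\log K)^{10}}.$$

**Theorem 3 (Upper bound).** *There is an absolute polynomial $\mathsf P$ in $L,d,H,\log(|\mathcal A|K)$ such that the following hold for suitable $\eta$ and $\beta$.*

*(a) For every rule, the epoch version has $\mathfrak R\le\mathsf P K^{3/4}$. So does the plain version if $\rho\equiv1$.*

*(b) If each $f(\cdot,b)$ is a polynomial of degree at most $p$ on $[-H-b,H+b]$, then the epoch version has $\mathfrak R\le\mathsf P\binom{d+p}{p}^{1/2}\sqrt K$.*

**Proof of Theorem 1.** Suppose that some $f(\cdot,b_0)$ is not affine on $[0,\infty)$. Being Lipschitz, it is not a polynomial there. Hence it is not a polynomial on $[0,H-2]$ for some $H$.

By Fréchet's theorem, a continuous function on an interval whose $p$-th differences vanish for all small steps is a polynomial of degree below $p$. So for every $p$ we can choose $u_0,t$ with $\kappa>0$. Take the least $m$ with $m^p\ge K^{1/3}$, and $d=pm+40$. Given $\epsilon>0$, choose $p$ large and then $K$ large. We get $d\le K^\epsilon$, and Theorem 2 gives $\mathfrak R\ge K^{2/3-\epsilon}$ for every allowed tuning. Since $H$ is constant and $\log|\mathcal A|=O(\log K)$, the rule is not rate-optimal.

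Now let $f=\varrho(b)u-c(b)$ on $u\ge0$. By (T1) and (T2), $-1\le f(u,b)\le u$ there, and $f(b,b)\le0$. These give the stated inequalities.

The converse is Theorem 3(b) with $p=1$. Its $\beta$ is polynomial in $d,H$ and the logarithms. If this $\beta$ exceeds $K^{2/5}$, the trivial bound $HK\le H\beta^{5/4}\sqrt K$ suffices. ∎

**Corollary 4 (Clipping).** *For $f=\max\{u-b,0\}$, both versions can be tuned to have $\mathfrak R\le\mathsf PK^{3/4}$. With $H=3$, $d=O(\log K)$ and $|\mathcal A|=K^{O(1)}$, both have $\mathfrak R\ge cK^{3/4}/\log^{22}K$ for all $\eta>0$ and $1\le\beta\le K^{2/5}$.*

**Proof.** The first claim is Theorem 3(a). For the second, let $p$ be the least even integer with $2^p\ge\sqrt K$. Take $m=2$, $b_0=1/2$, $u_0=0$ and $t=1/p$. The second differences of $i\mapsto f(it,b_0)$ vanish except at the kink, where the value is $t$. So $\kappa=2^{-p}t\binom{p-2}{p/2-1}\ge1/(4p^2)$, and Theorem 2 applies. ∎

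**Discussion.** Fix $H\ge3$ and a rule as in Theorem 3(b) whose degree is exactly $p\ge2$ for some $b$. For large $K$, Theorems 2 and 3 place its best regret at $d^{p/2\pm O(1)}\sqrt K$, up to logarithms and constants depending on $f$ and $H$. The $O(1)$ does not depend on $p$.

The results have the following limits.

- The adversary is adaptive, as in the setting of CFPO. We make no claim for oblivious or stochastic losses.
- The instance has polynomially many actions, so it rules out guarantees that scale with $\log|\mathcal A|$.
- Theorem 1 does not constrain a rule on negative predictions.
- For a non-polynomial rule with $f(0,\cdot)\not\equiv0$, we only place the exponent in $[2/3,3/4]$.

## 5 Analysis

This section proves Theorem 2, with three routine lemmas deferred to Appendix A. Theorem 3 is proved in Appendix B.

The adversary first lets the agent sample a region, and then makes that region too costly to enter. Next it writes the sampling noise into the agent's policy there. The old samples still enter the regression, so they now bias the estimate of an action that never leads to the region. Finally, the adversary alternates this bias in step with the agent's choices.

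### 5.1 Parameters

Let $\lambda=C_0LHd\log K$, where $C_0$ is large compared with all other absolute constants. Let $N$ be the largest power of two not exceeding $\min\{m^p,K^{2\omega-1}\}$, and set
$$R=\kappa\sqrt{NK}/\lambda^{10},\qquad\tau=\lceil1/\eta\rceil.$$
By (T4), $\kappa\le1$. We assume $\mathfrak R\le R$ throughout and derive a contradiction. The assumption restricts the tuning.

**Lemma 5.** *We have $\sqrt K\le\lambda R$, $\ \lambda^9\le\sqrt N\le K^{1/4}$, $\ K/(\lambda R)\le\tau\le\lambda R$, and $\beta\le\lambda^2R/\sqrt K$.*

Set $n=\tau$ if $\omega=2/3$, and $n=\lceil\lambda^3R\rceil$ if $\omega=3/4$. Also set
$$M=40H,\quad q=\frac1{100M},\quad T=\Big\lfloor\frac K\lambda\Big\rfloor,\quad\underline n=\frac n{\lambda^2},\quad\alpha=\sqrt{\underline n/K},\quad n_0=\lceil5Mn+8\tau\log K\rceil.$$
Lemma 5 gives $\tau\ge\lambda^9\sqrt{K/N}$, which is at least $\lambda^9N$ when $\omega=2/3$. In both cases,
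$$\begin{gathered}
1\le\eta\tau\le2,\qquad\lambda^9\le\tau\le n\le2\lambda^3R,\qquad N\le\underline n,\\
\beta\le\lambda^{-8}\sqrt N,\qquad\alpha\le\lambda^{-8},\qquad n_0\le\lambda n\le\lambda^8R\le T.
\end{gathered}\tag{3}$$

### 5.2 The MDP and the adversary

Let $\mathcal Z=\{\pm1\}^I$ with $|I|=\log_2N$, and write $\chi_S(z)=\prod_{i\in S}z_i$. Partition $I$ into possibly empty blocks $I_1,\dots,I_p$ of size at most $\log_2m$. Define families of functions of $(z,a)\in\mathcal Z\times\{\pm1\}$ by
$$\mathcal B_1=\{a\chi_S:S\subseteq I_1\},\qquad\mathcal B_j=\{\chi_S:S\subseteq I_j\}\quad(j\ge2).$$
Their disjoint union $\mathcal B$ has size $D\le pm$. For each $S\subseteq I$, the function $a\chi_S$ is a product of one member from each $\mathcal B_j$.

Each of the ten symbols $\mathsf{in},\mathsf{out},y_+,y_-,y_0,g_1,g_2,\bot,o,\top$ has feature $e/2$, for its own basis vector $e$. There are further basis vectors $e_\star$ and $e_\chi$, $\chi\in\mathcal B$. Where we describe no actions, all actions are identical.

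- **Step 1.** At $x_1$, half the actions are $\mathsf{in}$ and half are $\mathsf{out}$. The action $\mathsf{out}$ leads to a uniform state in $\{y,y_+,y_-,y_0\}$. The action $\mathsf{in}$ does the same with probability $1-q$, and otherwise leads to a uniform state in $\{g_1,g_2\}$.
- **Step 2.** The states $y_\pm$ lead to $\bot$. The state $y_0$ leads to a uniform state in $\{o\}\cup\{o_\chi:\chi\in\mathcal B\}$. Both $g_1$ and $g_2$ lead to a uniform state in $\mathcal Z$. At $y$, half the actions are $+$ and half are $-$, with
$$\phi(y,-)=\phi(y_-),\qquad\phi(y,+)=\phi(y_+)+\alpha(\phi(g_1)-\phi(g_2)).$$
By linearity, both lead to $\bot$.
- **Step 3.** Put $\phi(o_\chi)=\phi(o)+e_\chi/(2\sqrt D)$. Each $z\in\mathcal Z$ has two *special* actions $a=\pm1$, with
$$\phi(z,a)=\phi(o)+\frac1{2\sqrt D}\sum_{\chi\in\mathcal B}\chi(z,a)e_\chi+\frac{b_0}\beta e_\star.$$
Its remaining *default* actions have feature $\phi(\bot)$. All states at this step lead to the absorbing state $\top$.

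All features have norm at most 1. On the ten named coordinates, $\psi_h$ is twice the successor distribution. It is zero elsewhere, so $\|\sum_x|\psi_h(x)|\|^2=40\le d$.

The loss vector will not depend on $h$, and $y_0,g_1,g_2$ always have loss zero. Hence $\ell(y,\pm)=\ell(y_\pm)$. The special actions may receive any loss of the form
$$c_o+\sum_\chi c_\chi\chi(z,a),\qquad\text{with }c_o\pm\sum_\chi|c_\chi|\in[0,1].\tag{4}$$
The states $o$ and $o_\chi$ then have losses $c_o$ and $c_o+c_\chi$, and $\|\theta\|^2\le40+D\le d$.

Put $U=\min\{u_0,H-3\}$, so that $[u_0,u_0+pt]\subseteq[U,U+1]$. The next lemma shows that a nonzero $p$-th difference lets linear losses encode any sign pattern.

**Lemma 6 (Writing).** *For every $\zeta:\mathcal Z\to\{\pm1\}$ there are losses $\ell^1,\dots,\ell^T$ of the form (4) such that, for all $z$,*
$$\sum_{j\le T}\big[f(\ell^j(z,-\zeta(z))+U,b_0)-f(\ell^j(z,\zeta(z))+U,b_0)\big]\ge\frac{2T\kappa}{\sqrt N}-\sqrt{2T\log(2N)}.$$

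**Proof.** For $\epsilon\in\{\pm1\}^p$, let $G(\epsilon)=f(u_0+\frac t2\sum_j(1+\epsilon_j),b_0)$. Under the uniform distribution, $\tilde\kappa=\mathbb E[G(\epsilon)\prod_j\epsilon_j]$ has absolute value $\kappa$, and
$$\mathbb E\big[G\mid\textstyle\prod_j\epsilon_j=\pm1\big]=\mathbb EG\pm\tilde\kappa.$$
Expand $\zeta=\sum_S\hat\zeta(S)\chi_S$. By Parseval and Cauchy–Schwarz, $\|\hat\zeta\|_1\le\sqrt N$.

Draw $S$ with probability $|\hat\zeta(S)|/\|\hat\zeta\|_1$, and write $a\chi_S=\chi^1\cdots\chi^p$ with $\chi^j\in\mathcal B_j$. Draw $\epsilon$ uniformly subject to $\prod_j\epsilon_j=-\mathrm{sign}(\tilde\kappa\hat\zeta(S))$. The loss
$$\ell(z,a)=u_0-U+\frac t2\sum_j\big(1+\epsilon_j\chi^j(z,a)\big)$$
has the form (4). Given $S$, the vector $(\epsilon_j\chi^j(z,a))_j$ is uniform subject to its product, so
$$\mathbb Ef(\ell(z,a)+U,b_0)=\mathbb EG-\kappa\,a\,\zeta(z)/\|\hat\zeta\|_1.$$
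Take $T$ independent draws. Each summand in the lemma has mean at least $2\kappa/\sqrt N$, and lies in $[-1,1]$ by (T4). By Hoeffding's inequality and a union bound over $z$, the claim holds with probability at least $1/2$. ∎

Let $n_i$ be the number of past visits to $g_i$. Let $\nu_i(z)$ be the number of these that led to $z$, divided by $n_i+4$. With $k_e$ the first episode of the current epoch, define
$$\delta_k=\ell^k(y,+)-\ell^k(y,-),\qquad\hat\delta_k=\hat Q_2^k(y,+)-\hat Q_2^k(y,-),\qquad Z_k=-\sum_{j=k_e}^{k-1}\hat\delta_j.$$
Then $\pi_2^k(+\mid y)=\sigma(\eta Z_k)$.

A $p$-th difference is at most $2^{p-1}$ times the largest first difference. So two adjacent points of $\{u_0+it\}_{i=0}^p$ can be labelled $u^{\rm lo},u^{\rm hi}$ so that
$$2\bar\kappa:=f(u^{\rm hi},b_0)-f(u^{\rm lo},b_0)\in[2\kappa,1].$$

**The adversary.** The losses of $(\mathsf{in},\mathsf{out})$ are $(0,1)$ for $k\le n$ and $(1,0)$ afterwards. If $\omega=3/4$ and $\mathsf{in}$ is played fewer than $n/2$ times in the first $n$ episodes, the adversary *aborts* and sets all later losses to zero.

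Unless stated otherwise, $\ell(y_\pm)=1/2$ and all losses at steps $h\ge3$ are zero. Each epoch begins with four phases of $T$ episodes each, cut short if the epoch ends.

1. **Wait.** Change nothing.
2. **Divert.** Set $\ell(\bot)=1$.
3. **Write.** Set $\ell(\bot)=1$ and $(H-3)\ell(\top)=U$. Give the special actions the losses of Lemma 6 for $\zeta=\mathrm{sign}(\nu_1-\nu_2)$, breaking ties arbitrarily.
4. **Pump.** Keep $\ell(\bot)$ and $\ell(\top)$. Run *strokes* of alternating sign $s$, starting with a sign for which $sZ_k\le0$. A stroke sets $\ell(y_s)=1/4$ and $\ell(y_{-s})=3/4$. It sends the signal $s_k=0$ until $sZ_k\ge\tau$, then sends $s_k=s$ for $\tau$ episodes, and ends.

Under signal $s_k=\pm1$, the special action $s_k$ has loss $u^{\rm lo}-U$ and the other has loss $u^{\rm hi}-U$. Under signal 0, both have loss $u^{\rm lo}-U$. These losses have the form (4), since $a\in\mathcal B_1$. Every choice depends only on earlier episodes.

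### 5.3 The good event

We condition on the following events.

- $E_1$: Before each episode $k\ge\lambda$, each of $y_\pm,y_0,\bot,o,o_\chi$ was visited at least $k/(10d)$ times.
- $E_2$: Whenever $\mathsf{in}$ or $\mathsf{out}$ has been played at least $\lambda^2$ times, its empirical successor distribution has $\ell_1$ error at most $q/10$.
- $E_3$: In the first $\tau$ episodes, each of $\mathsf{in}$ and $\mathsf{out}$ is played at least $\tau/(40M)$ times.
- $E_4$: Whenever $n_1,n_2\ge N$ and $n_1/n_2\in[1/2,2]$, we have $\|\nu_1-\nu_2\|_1\ge c\sqrt{N/n_1}$.
- $E_5$: The agent never plays $\mathsf{in}$ when its probability is at most $K^{-4}$. It never plays a special action when the two special actions have total probability at most $K^{-4}$.

**Lemma 7 (Good event).** *These events hold together with probability at least $1-K^{-2}$.*

Until the end of Section 5.4, suppose that they hold and the adversary does not abort. Then $\mathsf{in}$ is played at least $n/(40M)$ times in the first $n$ episodes. By $E_2$, in every later episode,
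$$n_1,n_2\ge\underline n,\qquad n_1/n_2\in[1/2,2].\tag{5}$$

Let $\xi_k=4M$ for $k\le n$, and $\xi_k=\lambda^2\beta/\sqrt k$ for $k>n$. By Lemma 5 and (3),
$$\sum_k\xi_k\le3\lambda^4R,\qquad\xi_k\le\lambda^{-6}\quad(k>n).\tag{6}$$
Define
$$U_k=(H-3)\ell^k(\top),\qquad F_k(z,a)=f(\ell^k(z,a)+U_k,b_0),\qquad\Delta_k=\sum_z(\nu_1(z)-\nu_2(z))\hat V_3^k(z).$$

**Lemma 8 (Estimates).** *On every history, $|\hat Q_h^k|\le M$ at all pairs reachable at step $h$. Under the conditioning above, the following also hold.*

*(a) $|\hat Q_3^k(\bot)-\ell^k(\bot)-U_k|\le\xi_k$.*

*(b) If no special action was played before episode $k$, then $|\hat Q_3^k(z,a)-F_k(z,a)|\le\xi_k$ for special $a$.*

*(c) For $k>n$, $|\hat\delta_k-\delta_k-\gamma_k\alpha\Delta_k|\le\xi_k$ for some $\gamma_k\in[1/\lambda,1]$.*

*(d) For $k>n$, $\hat Q_1^k(\mathsf{in})-\hat Q_1^k(\mathsf{out})\ge1/2$.*

### 5.4 Regret bound

We first show that the agent gathers no data that would undo the attack.

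**Lemma 9.** *The action $\mathsf{in}$ is played only in the first $n_0$ episodes of an epoch, and no special action is ever played.*

**Proof.** By Lemma 8, after $n_0$ episodes of an epoch, the cumulative estimate of $\mathsf{in}$ exceeds that of $\mathsf{out}$ by at least
$$(n_0-n)/2-2Mn\ge4\tau\log K.$$
The gap then keeps growing. So $\mathsf{in}$ has probability at most $K^{-4}$, and $E_5$ gives the first claim.

It follows that $\mathcal Z$ is visited only in the first $n_0\le T$ episodes of an epoch. If $\omega=3/4$, all estimates at steps $h\ge3$ are then exactly zero, so the special actions have probability $2/|\mathcal A|$. If $\omega=2/3$, then $n=\tau$ and their probability is at most
$$\frac{2e^{2M\eta n_0}}{|\mathcal A|-2}\le\frac{K^{CH^2}}{|\mathcal A|-2}.$$
Both are at most $K^{-4}$ for a suitable $C_1$, and $E_5$ applies. ∎

Hence $\nu_1,\nu_2$ do not change after the wait phase of an epoch. Also $n_1\le En_0\le\lambda^4\underline n$. By (5) and $E_4$,
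$$\|\nu_1-\nu_2\|_1\ge c\lambda^{-2}\sqrt{N/\underline n}.\tag{7}$$

**Lemma 10 (Controlled bias).** *In every pump episode, $|\hat\delta_k-\delta_k+s_k\mu_k|\le3\xi_k$ for some $\mu_k\ge\lambda^6R/K$.*

**Proof.** Fix $z$. We show that the policy at $z$ is concentrated on the special action $\zeta(z)$.

By (T1), $F_j(z,a)\le\ell^j(\bot)+U_j$ in all four phases, with slack at least 1 in the divert phase. By Lemma 8(a,b) and (6), the cumulative estimate of a default action exceeds that of a special action by at least $T-6\lambda^4R\ge T/2$. The default actions therefore have total probability at most $|\mathcal A|e^{-T/(2\tau)}\le1/K$.

Next consider the sum of $F_j(z,-\zeta(z))-F_j(z,\zeta(z))$ over the epoch so far. The first two phases contribute zero. By Lemma 6 and $N\le\sqrt K$, the write phase contributes at least $\lambda^9R-\lambda R$. The pump phase contributes $2\bar\kappa\zeta(z)\sum_js_j\ge-\tau$, because the strokes alternate. After subtracting the errors in (6), the cumulative estimates differ by at least $\lambda^8R\ge\tau\log K$. So the action $-\zeta(z)$ has probability at most $1/K$.

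Since $4M/K\le\xi_k$, there is a number $\bar F_k\in[-H,H]$, independent of $z$, with
$$|\hat V_3^k(z)-\bar F_k+s_k\bar\kappa\zeta(z)|\le2\xi_k.$$
The total masses of $\nu_1$ and $\nu_2$ differ by at most $4/\underline n$. Therefore
$$\alpha\,\big|\Delta_k+s_k\bar\kappa\|\nu_1-\nu_2\|_1\big|\le\alpha(4\xi_k+4H/\underline n)\le2\xi_k.$$
Apply Lemma 8(c) with $\mu_k=\gamma_k\alpha\bar\kappa\|\nu_1-\nu_2\|_1$. By (7), $\mu_k\ge c\lambda^{-3}\kappa\sqrt{N/K}\ge\lambda^6R/K$. ∎

**Lemma 11 (From bias to regret).** *With $r_k=\pi_2^k(+\mid y)-\frac12$, we have $\sum_kr_k\delta_k\ge\lambda^5R/400$.*

**Proof.** Outside the pump phases $\delta_k=0$. Lemma 8 gives $|\hat\delta_k-\delta_k|\le2M\alpha+\xi_k$ for all $k$, and this is at most $1/8$ for $k>n$. So a pump phase starts with
$$|Z|\le2M\alpha K+3\lambda^4R\le T/100.$$
During a stroke, $sZ_k$ grows by between $3/8$ and $5/8$ per episode. Each completed stroke ends with $sZ\in[\tau,3\tau]$. Hence $|Z_k|$ never exceeds the larger of $3\tau$ and its value at the start of the phase.

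The first stroke lasts at most $T/10$ episodes, and each later one at most $13\tau$. A complete pump phase thus has at least $T/20$ episodes with $s_k\ne0$. In any such episode, $s_kr_k\ge\sigma(1)-\frac12\ge\frac15$.

The function $\Psi(Z)=\eta^{-1}\log\cosh(\eta Z/2)$ is convex and even, with $0\le\Psi(Z)\le|Z|/2$ and $\Psi'(Z_k)=r_k$. Convexity gives $r_k\hat\delta_k\ge\Psi(Z_k)-\Psi(Z_k-\hat\delta_k)$. So $\sum r_k\hat\delta_k\ge-2\tau$ over any pump phase, complete or not.

By Lemma 10, $r_k\delta_k\ge r_k\hat\delta_k+s_kr_k\mu_k-\frac32\xi_k$ in each pump episode. Some epoch has length at least $K/E\ge4T$ and so contains a complete pump phase. Summing over all epochs,
$$\sum_kr_k\delta_k\ge\frac T{100}\cdot\frac{\lambda^6R}K-2E\tau-5\lambda^4R\ge\frac{\lambda^5R}{400}.\qquad∎$$

**Proof of Theorem 2.** Compare with the policy $\pi^\circ$ that plays $\mathsf{out}$ and is uniform elsewhere. Let $Q^k$ be the true action-value function of $\pi^k$. On every history,
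$$V_1^{k,\pi^k}(x_1)-V_1^{k,\pi^\circ}(x_1)=\pi_1^k(\mathsf{in})\big[Q_1^k(\mathsf{in})-Q_1^k(\mathsf{out})\big]+\tfrac14r_k\delta_k.$$
The bracket is within $qH\le1/2$ of $\ell^k(\mathsf{in})-\ell^k(\mathsf{out})$. So the first term is at least $-2$ for $k\le n$, and nonnegative afterwards. On the good event without an abort, Lemma 11 gives $\mathrm{Regret}\ge\lambda^4R$. After an abort, $\mathrm{Regret}\ge-2n$.

It remains to bound the probability of an abort when $\omega=3/4$. Consider the adversary that always zeroes the losses after episode $n$. Against it, the regret relative to always playing $\mathsf{in}$ is at least $\frac12\sum_{k\le n}\pi_1^k(\mathsf{out})$. Since $\mathfrak R\le R$, the expected number of plays of $\mathsf{out}$ in these episodes is at most $2R\le n/4$. By Markov's inequality, an abort has probability at most $1/2$. Altogether,
$$\mathbb E[\mathrm{Regret}]\ge\tfrac14\lambda^4R-2n-HK\cdot K^{-2}>R,$$
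a contradiction. Finally, $\sqrt{2NK}\ge\min\{m^{p/2}\sqrt K,K^\omega\}$. ∎

## A Deferred proofs for the lower bound

**Proof of Lemma 5.** We use an auxiliary MDP with no losses or choices before step $H$. At step $H$ the state is uniform in $\{y,y_1,y_2\}$. At $y$, the actions are split equally between two arms with features $e_1/2$ and $e_2/2$. At $y_i$, every action is arm $i$. Predictions at step $H$ equal the true losses. An arm played $j$ times has bonus between $\beta/\sqrt{j+4}$ and $\beta\sqrt{2/(j+4)}$.

*Random losses.* Give loss 1 to a uniformly random arm and 0 to the other, independently across episodes. Any agent has expected regret at least $c\sqrt K$. So $R\ge c\sqrt K$, which gives the first two claims. In particular, $\lambda\le K^{1/36}$.

*Small learning rates.* Use the constant losses $(0,1)$. The estimates lie in $[-1,1]$, so arm 2 has probability at least $\sigma(-2)$ at $y$ in the first $\tau$ episodes. Thus $R\ge c\min\{\tau,K\}$. As $R\le K/\lambda^{10}$, we get $\tau\le\lambda R$.

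*Large learning rates.* Give loss 1 to the arm that is more likely at $y$, and 0 to the other. The regret relative to the uniform policy is $\frac13\sum_k|\pi_H^k(1\mid y)-\frac12|$. With probability at least $1/2$, both arms have $K/12$ samples by episode $K/2$. From then on, both estimates are within $1/4$ of the losses, by (2) and $\beta\le K^{2/5}$. The difference of the cumulative estimates therefore moves by at least $1/2$ per episode. In one of any two consecutive episodes of an epoch it is at least $1/4$ in absolute value, which costs $c\min\{\eta,1\}\ge c/\tau$. Since $E\le\lambda$, we get $R\ge cK/\tau$.

*Large bonuses.* Remove $y_2$, so that $y$ and $y_1$ each have probability $1/2$. Use the losses $(\frac12,\frac12+\varepsilon)$ with $\varepsilon=\lambda\beta/(4\sqrt K)\le1/4$. Let $J$ be the total number of plays of arm 2. If $J\le K/\lambda^2$, the bonus of arm 2 is always at least $2\varepsilon$. By (T1), its estimate is then at most $\frac12-\varepsilon$.

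With probability at least $5/6$, for all $j$, the count of arm 1 before episode $j$, plus 4, is at least $j/(C\log K)$. Its estimate is then at least $\frac12-CL\beta\sqrt{(\log K)/j}$. This error decreases in $j$. So its average over an interval of episodes preceding $k>K/2$ and ending at $k-1$ is at most its average over $[1,k-1]$, which is at most $\varepsilon$.

On both events, $\pi_H^k(2\mid y)\ge1/2$ for all $k>K/2$. Hence either $\Pr[J>K/\lambda^2]\ge1/2$ or $\mathbb EJ\ge K/24$. In both cases $R\ge\varepsilon\,\mathbb EJ\ge\beta\sqrt K/(8\lambda)$. ∎

**Proof of Lemma 7.** Each state in $E_1$ has conditional probability at least $1/(5d)$ in every episode. In the first $\lfloor\tau/(4M)\rfloor$ episodes, the unconditional bound $|\hat Q|\le M$ gives each of $\mathsf{in},\mathsf{out}$ probability at least $1/4$. Chernoff bounds yield $E_1$ and $E_3$.

Draw the successors of $\mathsf{in},\mathsf{out},g_1,g_2$ in advance, as four independent i.i.d. sequences. Hoeffding's inequality and a union bound over the sample size yield $E_2$.

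For $E_4$, fix $n_1,n_2$ and let $X$ be the centered count of $z$ in the first sample. Its variance $v$ is at least $n_1/(2N)\ge1/2$, and $\mathbb EX^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/5}$. Also $\mathbb E|X-x|\ge\frac12\mathbb E|X|$ for every constant $x$. Conditioning on the second sample and summing over $z$ gives $\mathbb E\|\nu_1-\nu_2\|_1\ge c\sqrt{N/n_1}$.

Changing one observation changes this norm by at most $4/n_1$. By McDiarmid's inequality, it deviates by at most $C\sqrt{(\log K)/n_1}$, except with probability $K^{-5}$. Since $N\ge\lambda^{18}$, a union bound over $n_1,n_2$ yields $E_4$.

Each of $E_1,\dots,E_4$ fails with probability at most $K^{-3}$, and $E_5$ fails with probability at most $2K^{-3}$. ∎

**Proof of Lemma 8.** We first compute the regressions. Superscripts $k$ are omitted.

At steps $h\ge4$, the prediction is $\ell(\top)+\frac{k-1}{k+3}\hat V_{h+1}(\top)$. By (1), $|\hat V_4(\top)|\le2(H-3)$.

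At step 3, every feature has inner product 1 with $g=4(\phi(o)+\phi(\bot))$, and all regression targets are equal. The prediction is therefore
$$\ell+\hat V_4(\top)\big(1-\phi^\top\Lambda_3^{-1}g\big).\tag{8}$$
Since $\|g\|\le3$, we get $|\hat Q_3|\le8H$.

At step 2, let $V=\hat V_3(\bot)$. Let $n_+$ and $n'$ count the past visits to $(y,+)$ and $y_+$. Put
$$\Sigma_0=\frac1{n'+4},\quad\Sigma_i=\frac1{n_i+4}\ (i=1,2),\quad\Sigma=\Sigma_0+\alpha^2(\Sigma_1+\Sigma_2),\quad\gamma_k=\frac1{1+n_+\Sigma}.$$
Without the samples of $(y,+)$, the design is diagonal. The fitted value at each named state is then the sum of its targets divided by their number plus 4. The residual at $(y,+)$ is $W=4\Sigma_0V-\alpha\Delta_k$.

By the Sherman–Morrison formula, restoring those samples makes the fitted value at $(y,+)$ equal to
$$V-\gamma_kW.\tag{9}$$
It changes the fitted value at $y_+$ by $\gamma_kn_+\Sigma_0W$, and that at $g_i$ by $\pm\gamma_kn_+\alpha\Sigma_iW$. The others are unchanged. As $\gamma_kn_+\le1/\Sigma$, each change is at most $|V|+|\Delta_k|\le24H$ in absolute value. So $|\hat Q_2|\le33H$. The design at step 1 is diagonal, so $|\hat Q_1|\le M$.

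This proves the unconditional bound, and also (a) and (b) for $k\le n$. Now let $k>n$ and put $\epsilon=LH^2d^{3/2}\beta/\sqrt k\le\xi_k/C_0^2$.

*(a)* By $E_1$, the states listed there have $\|\phi\|_{\bar\Lambda^{-1}}\le\sqrt{20d/k}$. Applying (2) along the steps $h\ge4$ gives $\hat V_4(\top)=U_k+O(\epsilon)$. Since $\|g\|_{\Lambda_3^{-1}}\le C\sqrt{d/k}$, the prediction (8) equals $\ell+U_k+O(\epsilon)$. By (2), the same holds for $\hat Q_3$ at $\bot,o,o_\chi$.

*(b)* The direction $e_\star$ has no samples, and
$$\phi(z,a)-\frac{b_0}\beta e_\star=\phi(o)+\sum_\chi\chi(z,a)\big(\phi(o_\chi)-\phi(o)\big).$$
So the bonus lies between $b_0$ and $b_0+\beta(2D+1)\sqrt{20d/k}$. Apply (T4).

*(c)* By $E_1$ and (5), $\Sigma\le12d/k$. So $\gamma_k\ge1/\lambda$, and the bonus at $(y,+)$ is at most $\beta\sqrt{24d/k}$. By (9), the prediction there is
$$\ell(y,+)+\ell(\bot)+U_k+\gamma_k\alpha\Delta_k+O(\epsilon).$$
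The prediction at $(y,-)$ is $\ell(y,-)+\ell(\bot)+U_k+O(\epsilon)$. Both leading expressions lie in $[0,H]$, because $\ell(y,\pm)\in[\frac14,\frac34]$ and $\alpha|\Delta_k|\le\lambda^{-7}$. Apply (2) to each.

*(d)* The same computations show that every $\hat Q_2$ at $y,y_\pm,y_0$ is within $1/20$ of a number in $[0,H-\frac54]$. Let $\bar V\ge-1/20$ be the average of $\hat V_2$ over these four states. By $E_2$ and $E_3$, the fitted values of $\mathsf{in}$ and $\mathsf{out}$ are within $M(2q+q/10+4/\lambda^2)\le0.03$ of $\bar V$.

By (1), $\hat Q_1(\mathsf{out})\le|\bar V|+0.03\le\bar V+0.13$. The bonus of $\mathsf{in}$ is at most $\beta\sqrt{2/\underline n}\le2\lambda^{-8}$. So (2) gives $\hat Q_1(\mathsf{in})\ge\bar V+0.96$. ∎

## B Proof of the upper bound

Let $\iota=\log(LdHK|\mathcal A|)$. In case (a), set $\eta=K^{-3/4}$ and $\Xi=\eta KH$. In case (b), set $\eta=K^{-1/2}$ and $\Xi=\binom{d+p}{p}^{1/2}$. In both cases set $\beta=C_2Hd^{3/2}\iota^2\Xi$ for a large absolute $C_2$. We may assume $\beta\le K$, since otherwise the claimed bound exceeds $HK$.

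**Function classes.** Let $\mathcal Q$ consist of the functions $\phi\mapsto f(\phi^\top w,\beta\|G\phi\|)$, projected onto $[-H,H]$, with $\|w\|\le\sqrt d+HK$ and $\|G\|_{\rm op}\le1$. Let $\mathcal S$ consist of $\eta$ times the sums of at most $K$ members of $\mathcal Q$.

In case (b) we restrict the summands. They share one $G$, and at every state-action pair they satisfy $|\phi^\top w|\le H+\beta\|G\phi\|$ and are unaffected by the projection.

Let $\mathcal V$ consist of the functions $x\mapsto\langle\mathrm{softmax}(-S(x,\cdot)),Q(x,\cdot)\rangle$ with $S\in\mathcal S$ and $Q\in\mathcal Q$.

**Lemma 12.** *For $1/(2K)\le\epsilon\le1$, the class $\mathcal V$ has an $H\epsilon$-cover in supremum norm whose size has logarithm at most $Cd^3\iota^2\Xi^2/\epsilon^2$.*

**Proof.** By (T4), members of $\mathcal Q$ are $e^{C\iota}$-Lipschitz in $\phi,w,G$. So $\mathcal Q$ has an $e^{-C\iota}$-net of size $e^{Cd^2\iota}$. Each $S\in\mathcal S$ is $\eta K$ times a convex combination of members of $\mathcal Q\cup\{0\}$.

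In case (a), sample $\lceil Cd\iota\,\Xi^2/\epsilon^2\rceil$ terms from this combination. Apply Hoeffding's inequality on an $e^{-C\iota}$-net of the unit ball of features. Some sample average, multiplied by $\eta K$, is then uniformly within $\epsilon/8$ of $S$.

In case (b), expand the polynomial in the coordinates of $w$. For a given $G$, all summands lie in a linear space of dimension at most $\Xi^2$. By Carathéodory's theorem, $\Xi^2+1$ terms represent $S$ exactly.

Rounding the terms and their weights gives an $\epsilon/4$-cover of $\mathcal S$ of the stated size. The claim follows because softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. ∎

**Good event.** For $g:\mathcal X\to\mathbb R$, put
$$X_h^k(g)=\Big\|\sum_{j<k}\phi_h^j\big(g(x_{h+1}^j)-P_hg(x_h^j,a_h^j)\big)\Big\|_{(\Lambda_h^k)^{-1}}.$$
For fixed $g$ and $h$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives $X_h^k(g)\le\|g\|_\infty\sqrt{d\log K+2\log(1/\delta)}$ for all $k\le K$, with probability at least $1-\delta$.

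Approximate $V\in\mathcal V$ by $V_0=0$ and by points $V_i$ of the $H2^{-i}$-covers, for $1\le i\le\lceil\log_2K\rceil$. Each link $V_i-V_{i-1}$ has norm at most $3H2^{-i}$. By Lemma 12 and a union bound, with probability at least $1-1/K$, every possible link satisfies $X_h^k\le CHd^{3/2}\iota\,\Xi$ for all $k,h$. The final remainder has norm at most $H/K$ and contributes at most $2H$. The ridge penalty adds $\|\psi_hV\|\le H\sqrt d$. Hence, for all $V\in\mathcal V$ and all $k,h$,
$$\Big\|(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^jV(x_{h+1}^j)-\psi_hV\Big\|_{\Lambda_h^k}\le\beta.\tag{10}$$

On this event, use induction over increasing $k$ and decreasing $h$. The hypothesis is that at every pair the backup $v=\ell_h^k+P_h\hat V_{h+1}^k$ is feasible, the prediction $u$ and bonus $b$ satisfy $|u-v|\le b$, and $|\hat Q_h^k|\le H-h+1$.

The earlier cases put $\hat V_{h+1}^k$ in $\mathcal V\cup\{0\}$ and make $v$ feasible. Then (10) gives $|u-v|\le b$. Finally, (T1) and (T2) bound $\hat Q_h^k$.

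**Regret.** Fix a policy $\pi$ and an epoch with $n_e$ episodes. At each state, exponential weights has regret at most $R_e=\eta^{-1}\log|\mathcal A|+\eta H^2n_e/2$. By (T1),
$$\hat Q_h^k\le\rho(b)\big(\ell_h^k+P_h\hat V_{h+1}^k\big),$$
and $\rho(b)$ is constant over the epoch at each pair. As in the contracted-MDP argument of Cassel and Rosenberg (2024), backward induction gives
$$\sum_{k\text{ in the epoch}}\hat V_h^k(x)\le\sum_{k\text{ in the epoch}}V_h^{k,\pi}(x)+(H-h+1)R_e.$$
The factor $\rho(b)\le1$ can be dropped at each step because the upper bound it multiplies is nonnegative.

For the agent's own policy, telescoping and (2) give
$$V_1^{k,\pi^k}(x_1)-\hat V_1^k(x_1)=\mathbb E_{\pi^k}\sum_h(v-\hat Q_h^k)(x_h,a_h)\le\mathbb E_{\pi^k}\sum_h\big(3LH\,b(x_h,a_h)+2H/K\big).$$
The elliptical potential lemma states that $\sum_k\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\le\sqrt{2dK\log(K+1)}$. Failure of the good event adds at most $H$ to the expected regret. Therefore
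$$\mathfrak R\le CLH^2\beta\sqrt{dK\iota}+\frac{EH\log|\mathcal A|}\eta+\eta H^3K.$$
Substituting $\eta$ and $\beta$ proves both parts of Theorem 3. ∎
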